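# NETWORK DESIGN WITH BATCH CAPACITIES: THE SIZE OF THE CONVEX HULL FOR FIXED DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study undirected network design with one batch size, splittable flows and no flow costs. Sastry described the convex hull for two uncapacitated commodities by a linear program of linear size. We allow any fixed list of demands, with any number of commodities, $\kappa$ distinct origins, and a total demand of $\Delta\ge1$ batches. Let $\tau=\Delta\log(1+\min\{\kappa,\Delta\})$. We show that every minimal solution has treewidth $O(\tau)$. It follows that, on an $n$ node graph, the convex hull of feasible capacity vectors has an extended formulation of size $g\cdot n^{O(\tau)}$, where $g$ depends only on the demands. We bound $g$ effectively for at most two origins, and hence for two commodities; in general we prove only that it is finite. The exponent is best possible in the worst case: whenever $\kappa$ and $\Delta$ exceed an absolute constant, some demands require $n^{\Omega(\tau)}$ inequalities on arbitrarily large graphs.

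*Key words and phrases:* convex hull, network design, extended formulation, treewidth

## 1 Introduction

This paper asks how large a linear program must be if it is to describe the convex hull of a network design problem with fixed demands. Let $G=(N,A)$ be a connected simple undirected graph with $n$ nodes and $m$ arcs. Commodity $k=1,\dots,K$ must send $d_k>0$ units from $O_k$ to $D_k\ne O_k$, and may use several paths. A batch of capacity on arc $(i,j)$ costs $w_{ij}\ge0$. We measure demand in batches, which gives the following model.

**Problem MCOF**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\sum_j(x^k_{ji}-x^k_{ij})=\begin{cases}-d_k&i=O_k\\ d_k&i=D_k\\0&\text{otherwise}\end{cases}$$

$$y_{ij}\ge\sum_k(x^k_{ij}+x^k_{ji}),\qquad x\ge0,\qquad y\text{ integer}.$$

Write $d$ for the list of triples $(O_k,D_k,d_k)$ and $T$ for the set of origins and destinations. Let $\kappa$ be the number of distinct origins, and put

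$$\Delta=\sum_kd_k,\qquad \tau=\Delta\log_2(1+\min\{\kappa,\Delta\}).$$

Let $P(G,d)$ be the convex hull of the feasible vectors $y$. An *extended formulation* is a linear system whose solution set projects onto $P(G,d)$.

If $\Delta\le1$, one batch suffices on any arc and the problem is uncapacitated. For this case with $K=2$, Sastry (1997, Theorem 2; see also Sastry (2000)) gave an exact formulation with $O(m)$ variables and $O(n)$ constraints. Uncapacitated problems with more terminals can be treated by the recursion of Dreyfus and Wagner (1971). Related linear programs appear in Martin, Rardin and Campbell (1990), Siebert, Ahmed and Nemhauser (2018), and Feldmann and Rai (2021).

Less is known when capacity is binding. Magnanti, Mirchandani and Vachani (1993) found the convex hull for a single arc and for three nodes. Chopra, Gilboa and Sastry (1998) treated one commodity, with flow costs or two batch sizes. Sastry (1997, Theorem 4) also states a reduction of the capacitated two commodity problem to the uncapacitated one, but Example 1 below shows that it fails. Structure theorems for minimal networks were proved by Feldmann and Marx (2016) and by Feldmann, Mukherjee and van Leeuwen (2022). They concern connectivity requirements, where commodities do not compete for capacity.

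Our contribution is to determine the worst-case exponent of $n$ up to a constant factor. In Section 2 we show that minimal solutions have treewidth $O(\tau)$ when $\Delta\ge1$, however many commodities share the demand and however finely their flows split. In Section 3 we derive a formulation of size $g(d)\,n^{O(\tau)}$. For $\Delta\le1$ a variant has linear size, which recovers Sastry's bound. The finiteness of $g(d)$ comes from a non-constructive theorem of Robertson and Seymour, which by itself gives no bound on the exponent. In Section 4 we replace that theorem by an explicit bound when $\kappa\le2$. In Section 5 we show that exponent $\Omega(\tau)$ is necessary for all sufficiently large $\kappa$ and $\Delta$. All constants hidden in $O(\tau)$ and $\Omega(\tau)$ are absolute.

## 2 The Structure of Minimal Solutions

We first show that whole batches cannot be routed separately from the remaining demand.

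**Example 1**

Take a cycle with nodes $O_1,O_2,D_1,D_2$ in this order, unit costs, $d_1=3/2$ and $d_2=1/2$. If each commodity is divided equally between its two paths, every arc carries one unit, and the cost is 4. Theorem 4 of Sastry (1997) sends the whole batch of commodity 1 on a shortest path, at cost 2. It then connects both pairs for the two remaining half batches, which takes three more arcs. The total is 5.

□

A *design* is a finite loopless multigraph $H$ with $T\subseteq V(H)$ in which $d$ can be routed with load at most 1 on every edge. It is *minimal* if deleting any edge destroys this property. Thus $y$ is feasible exactly when the multigraph $G_y$, with $y_{ij}$ copies of each arc $(i,j)$, is a design. We write $\delta(S)$ for the set of edges with exactly one end in $S$.

A *tree decomposition* of $H$ is a tree of vertex sets, called bags. Every edge has both ends in some bag, and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The least possible width is the *treewidth* of $H$.

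In Lemmas 1 to 3, $H$ is a connected minimal design. A path is *used* if it carries positive flow.

**Lemma 1** *There are a feasible routing in $H$ and edge lengths $\ell_e\ge0$ such that*

*(i) every used path is a shortest path between its ends;*

*(ii) every edge of positive length has load at least $1/2$;*

*(iii) the edges of length zero form a forest.*

**Proof**

Let $f_Q\ge0$ be path flows that meet the demands, and let $f(e)$ be the load on $e$. Minimize $\sum_ez_e$ over $f$ and $z$ subject to

$$f(e)-z_e\le1/2,\qquad 0\le z_e\le1/2 .$$

This program is feasible because $H$ is a design. Let $\ell_e\ge0$ be optimal multipliers for the constraints $f(e)-z_e\le1/2$. Complementary slackness gives (ii). An optimal $(f,z)$ minimizes

$$\sum_Q\ell(Q)f_Q+\sum_e(1-\ell_e)z_e$$

subject to the other constraints. This gives (i). It also shows that $\ell_e=0$ implies $z_e=0$, and hence $f(e)\le1/2$.

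Suppose the edges of length zero contain a cycle. Divert the flow on one of its edges around the rest of the cycle. No load then exceeds 1, and that edge can be deleted, contrary to minimality.

□

Fix this routing and these lengths. For each origin $o$, let $\phi_o(v)$ be the shortest distance from $o$ to $v$. Define the pseudometric

$$r(u,v)=\max_o|\phi_o(u)-\phi_o(v)| .$$

Every path from $u$ to $v$ has length at least $r(u,v)$. Along a used path from $o$, the function $\phi_o$ increases by exactly the length travelled. Therefore

$$\text{the part of a used path between }u\text{ and }v\text{ has length }r(u,v).\tag{1}$$

In particular $\ell_e=r(u,v)$ for every edge $e=uv$, since every edge of positive length lies on a used path.

By (1) and (ii), the total edge length inside a ball is at most $O(\Delta)$ times its radius. Campbell et al. (2022) studied a similar condition for unweighted graphs. They showed that linear growth at rate $c$ forces treewidth $O(c^2)$, and that expanders attain $\Omega(c\log c)$. To get a sharp bound in our setting we use the random partition of Calinescu, Karloff and Rabani (2005), whose analysis we include.

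**Lemma 2** *Let $h_1,\dots,h_q$ be functions on $V(H)$ with $|h_j(u)-h_j(v)|\le\ell_e$ for every edge $e=uv$, and let $\sigma>0$. Choose $\theta\in(0,\sigma)$ and an order of the indices, uniformly and independently. Label $v$ by the first $j$ with $h_j(v)>\theta$, or by 0 if there is none. Then the ends of $e$ get different labels with probability at most $(1+\ln q)\ell_e/\sigma$.*

**Proof**

Number the functions so that $\max\{h_j(u),h_j(v)\}$ is nonincreasing in $j$. Suppose the labels differ, and let $j$ be the first index in the random order for which this maximum exceeds $\theta$. Then $\theta$ lies between $h_j(u)$ and $h_j(v)$, and $j$ comes before all of $1,\dots,j-1$. These two events are independent and have probabilities at most $\ell_e/\sigma$ and $1/j$. Now sum over $j$.

□

**Lemma 3** *Let $X\subseteq V(H)$ have odd size, and let $q=\min\{2\kappa,|X|\}$. There is a set $Z$ of at most $1+12\Delta(3+2\ln q)$ vertices such that every component of $H-Z$ contains fewer than half the vertices of $X$.*

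**Proof**

Call a set *heavy* if it contains more than half of $X$. Let $X_0\subseteq X$ be a heavy set of least $r$-diameter, and let $\rho$ be this diameter. Then no set of diameter less than $\rho$ is heavy. Fix $x\in X_0$.

*Case 1: $\rho=0$.* Let $Y=\{v:r(x,v)=0\}$. Its complement is not heavy, and $H[Y]$ is a forest by Lemma 1(iii). By (1), a used path cannot leave $Y$ and return, so the total load on $\delta(Y)$ is at most $2\Delta$. All edges of $\delta(Y)$ have positive length, so $|\delta(Y)|\le4\Delta$. Put one end of each in $Z$. If a tree of $H[Y]$ is heavy, add to $Z$ a centroid of that tree with respect to $X$. No component of $H-Z$ is now heavy.

*Case 2: $\rho>0$.* Apply Lemma 2 with $\sigma=\rho/2$ and one of the following families of $q$ functions.

- If $q=|X|$, use the functions $\rho/2-r(x',\cdot)$ for $x'\in X$. Every class with a nonzero label has diameter less than $\rho$. Class 0 contains no vertex of $X$.
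- Otherwise use the $2\kappa$ functions $\pm(\phi_o-m_o)$, where $m_o$ is the median of $\phi_o$ on $X$. Every class with a nonzero label lies strictly on one side of a median. Class 0 has diameter at most $2\theta<\rho$.

In both cases no class is heavy. Next choose $R\in(\rho,2\rho)$ uniformly and independently, and move all vertices with $r(x,v)\ge R$ into one new class. This class misses $X_0$, so it is not heavy either.

Let $E'$ be the set of edges with an end in the ball $B=\{v:r(x,v)<2\rho\}$. Only edges of $E'$ can join different classes. Put $a_e=\min\{1,\ell_e/\rho\}$. The choice of $R$ separates the ends of $e$ with probability at most $\ell_e/\rho$. Together with Lemma 2, this shows that $e$ joins different classes with probability at most $(3+2\ln q)a_e$.

Consider a used path $Q$ that meets $B$. By (1), its part between its first and last vertices in $B$ has length less than $4\rho$. At most two other edges of $Q$ belong to $E'$. Hence $\sum_{e\in Q\cap E'}a_e\le6$, and Lemma 1(ii) gives

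$$\sum_{e\in E'}a_e\le2\sum_{e\in E'}f(e)a_e=2\sum_Qf_Q\sum_{e\in Q\cap E'}a_e\le12\Delta .$$

For some outcome, therefore, at most $12\Delta(3+2\ln q)$ edges join different classes. Let $Z$ contain one end of each.

□

**Theorem 1** *A minimal design is a forest if $\Delta\le1$, and has treewidth $O(\tau)$ if $\Delta\ge1$.*

**Proof**

If $\Delta\le1$, every routing is feasible, so any edge on a cycle can be deleted.

Let $\Delta\ge1$. Each component with an edge is a minimal design for the commodities it contains, so we may assume that $H$ is connected. There is an integer $t=O(\tau)$ with

$$t\ge1+12\Delta\bigl(3+2\ln\min\{2\kappa,2t+1\}\bigr).$$

We now use the standard recursion from separators to decompositions. We claim that for every subgraph $H'$ and every set $X$ of at most $2t+1$ of its vertices, $H'$ has a decomposition of width at most $3t$ with $X$ inside a bag.

This is clear if $H'$ has at most $3t+1$ vertices. Otherwise enlarge $X$ to size $2t+1$, take $Z$ from Lemma 3, and restrict $Z$ to $V(H')$. For each component $U$ of $H'-Z$, the set $(X\cap U)\cup Z$ has at most $2t$ vertices. So $H'[U\cup Z]$ misses a vertex of $X$, and by induction it has a decomposition with $(X\cap U)\cup Z$ inside a bag. Join these bags to a new bag $X\cup Z$.

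□

## 3 The Convex Hull

Sastry's formulation chooses a shape for the solution and then places its two branch points in $G$. We do the same with a longer list of shapes.

A multigraph $H'$ is *immersed* in $H$ if there are an injection $V(H')\to V(H)$ and edge-disjoint paths in $H$, one for each edge of $H'$, joining the images of its ends. For designs we require the injection to fix every vertex of $T$. This relation is transitive. A design is *basic* if no design with a smaller value of $|V|+|E|$ is immersed in it. Basic designs are minimal, and every design has a basic design immersed in it. Let $\mathcal H(d)$ be the list of basic designs, up to isomorphisms that fix $T$.

A *placement* of a design $H$ consists of a map $\psi:V(H)\to N$ that fixes $T$, together with a path in $G$ from $\psi(u)$ to $\psi(v)$ for each edge $uv$. The map need not be injective, and paths may be trivial. The *vector* of the placement counts the paths on each arc.

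**Lemma 4** *The list $\mathcal H(d)$ is finite. A vector $y$ belongs to $P(G,d)$ if and only if it dominates a convex combination of vectors of placements of basic designs.*

**Proof**

Robertson and Seymour (2010) proved the following (see also Giannopoulou et al. (2016), Section 7). In any infinite sequence of finite loopless multigraphs whose vertices are coloured from a finite set, some member is immersed in a later one by an injection that preserves colours. Give each vertex of $T$ its own colour, and give all other vertices one further colour. If $\mathcal H(d)$ were infinite, it would contain a sequence with $|V|+|E|$ strictly increasing. Some member of that sequence would then not be basic.

A placement carries a routing in $H$ to a routing in $G$, so its vector is feasible. Conversely, if $y$ is feasible, a basic design is immersed in $G_y$. This gives a placement whose vector is at most $y$. Finally, adding batches preserves feasibility, so $P(G,d)$ is closed under adding nonnegative vectors.

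□

For each $H\in\mathcal H(d)$, fix a tree decomposition of least width. For each edge $e=uv$ of $H$, fix an order of its ends and a bag $B(e)$ containing both. Bags and edges of different designs are regarded as distinct. We use the following variables:

- $\omega_H$, the weight given to design $H$;
- $\lambda_{B,\psi}$, for each bag $B$ and each map $\psi:B\to N$ that fixes $B\cap T$;
- $x^{e,i}_{jl}$, the flow from $j$ to $l$ that represents edge $e=uv$ when $u$ is placed at node $i$.

The formulation combines the disjunctive construction of Balas (1998) with the usual linear program on a tree decomposition (see Kolman and Koutecký (2015)).

**Reformulation MCOF(R)**

$$\text{Min}\sum_{(j,l)\in A}w_{jl}y_{jl}$$

subject to:

$$\sum_H\omega_H=1,\qquad\sum_\psi\lambda_{B,\psi}=\omega_H\quad\text{for each bag }B\text{ of }H\tag{2}$$

$$\sum_{\psi|_{B\cap B'}=\chi}\lambda_{B,\psi}=\sum_{\psi|_{B\cap B'}=\chi}\lambda_{B',\psi}\quad\text{for adjacent }B,B'\text{ and }\chi:B\cap B'\to N\tag{3}$$

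$$\sum_l(x^{e,i}_{lj}-x^{e,i}_{jl})=\sum_{\psi(u)=i,\ \psi(v)=j}\lambda_{B(e),\psi}\quad\text{for }e=uv\text{ and }j\ne i\tag{4}$$

$$y_{jl}\ge\sum_{e,i}(x^{e,i}_{jl}+x^{e,i}_{lj})\quad\text{for }(j,l)\in A\tag{5}$$

$$\omega,\lambda,x\ge0 .$$

**Theorem 2** *For every demand list $d$ there is a number $g(d)$ such that the following holds on every graph $G$. The reformulation MCOF(R) projects onto $P(G,d)$. If $\Delta\ge1$, it has at most $g(d)\,n^{O(\tau)}$ variables and constraints. If $\Delta\le1$, there is an extended formulation with at most $g(d)m$ nonnegative variables, at most $g(d)n$ equations, and one further inequality for each $y_{jl}$.*

**Proof**

Each placement of a basic design gives a 0-1 solution of (2)–(4) for which the right side of (5) is its vector. By Lemma 4, the projection contains $P(G,d)$.

Conversely, take any solution. We construct a random placement. Choose $H$ with probability $\omega_H$. By (2), the numbers $\lambda_{B,\psi}/\omega_H$ form a distribution for each bag $B$ of $H$. Sample $\psi$ on a root bag. Then move outwards, sampling each bag conditionally on the values it shares with its parent. By (3) and the subtree property of the decomposition, this defines a map on $V(H)$ with the prescribed distribution on every bag.

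By (4), the flow $x^{e,i}$ decomposes into cycles and paths that start at $i$. The paths ending at $j\ne i$ have total weight equal to the probability that $H$ is chosen, $\psi(u)=i$ and $\psi(v)=j$. When this event occurs, choose one of these paths for $e$, with probability proportional to its weight. When $\psi(u)=\psi(v)$, choose the trivial path. Every path of the decomposition is then chosen with probability equal to its weight. By (5), the expected vector of the placement is at most $y$. Hence $y\in P(G,d)$.

If all the decompositions have width at most $W$, the size of the system is at most a constant depending on $d$ times $n^{W+1}+nm$. For $\Delta\ge1$ we have $\tau\ge1$, and Theorem 1 gives $W=O(\tau)$.

If $\Delta\le1$, every basic design is a forest. Replace the bag variables by variables $\lambda_{v,j}\ge0$ for $v\in V(H)$ and $j\in N$. Require $\sum_j\lambda_{v,j}=\omega_H$, and $\lambda_{v,v}=\omega_H$ for $v\in T$. For each edge $e=uv$ use a single flow $x^e$ with net inflow $\lambda_{v,j}-\lambda_{u,j}$ at node $j$, and sum these flows in (5). Decompose $x^e$ into paths and cycles, and leave mass $\min\{\lambda_{u,j},\lambda_{v,j}\}$ at each node $j$. After division by $\omega_H$, this gives a joint distribution of $\psi(u)$ and $\psi(v)$ with the prescribed marginals. Sampling outwards from a root of each tree, we conclude as before.

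□

## 4 The Two Commodity Problem

For two commodities, and more generally for two origins, the list $\mathcal H(d)$ can be computed. For $X\subseteq T$, let $p(X)$ be the total demand of the commodities separated by $X$, rounded up to an integer. The next lemma is classical. Its proof is the sum and difference argument for two commodity flows (see Sakarovitch (1973)).

**Lemma 5** *If $\kappa\le2$, then $H$ is a design if and only if $|\delta(S)|\ge p(S\cap T)$ for all $S\subseteq V(H)$.*

**Proof**

Necessity is clear. For sufficiency, let $b_1,b_2$ be the supply vectors obtained by combining the commodities of each origin, with $b_2=0$ if $\kappa=1$. The demand separated by $S$ is $|b_1(S)|+|b_2(S)|$. By the max-flow min-cut theorem, there are signed flows $f^+$ and $f^-$, of absolute value at most 1 on every edge, with supplies $b_1+b_2$ and $b_1-b_2$. The flows $(f^+\pm f^-)/2$ have supplies $b_1$ and $b_2$. Their combined load is $\max\{|f^+|,|f^-|\}\le1$.

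□

We now shorten a design between two cuts that carry identical flows. Giannopoulou et al. (2019) use an argument of this kind to bound obstructions for cutwidth.

**Theorem 3** *Let $\kappa\le2$ and $s=2^{|T|}\lceil\Delta\rceil$. Every basic design has at most $s3^s$ edges. Hence MCOF(R) can be constructed from $G$ and the numbers $p(X)$, and $g(d)$ is bounded by a computable function of $|T|$ and $\lceil\Delta\rceil$. In particular, for two commodities with $\Delta\ge1$ it has size $g\cdot n^{O(\Delta)}$, where $g$ depends only on $\lceil\Delta\rceil$.*

**Proof**

Let $H$ be basic. For each $X\subseteq T$, Menger's theorem gives $p(X)$ edge-disjoint paths from $X$ to $T\setminus X$. Let $f^X$ be the corresponding flow, which takes values in $\{-1,0,1\}$. Call $S$ *tight for $X$* if $S\cap T=X$ and $|\delta(S)|=p(X)$. By minimality and Lemma 5, every edge lies in the cut of some tight set.

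Fix an $X$ that has a tight set. By submodularity, its tight sets are closed under union and intersection. Let $S_1\subset\dots\subset S_L$ be a maximal chain of them. Any set $S$ that is tight for $X$ satisfies $S_1\subseteq S\subseteq S_L$. It also contains all or none of each $S_{i+1}\setminus S_i$, because $(S\cap S_{i+1})\cup S_i$ is tight. Hence $\delta(S)\subseteq\bigcup_i\delta(S_i)$.

Each of the $p(X)$ paths crosses each $\delta(S_i)$ exactly once. The *signature* of $S_i$ records, for each of these paths and each $X'\subseteq T$, the outward value of $f^{X'}$ on the crossing edge. There are at most $3^s$ signatures.

Suppose $S_i$ and $S_j$, with $i<j$, have the same signature. Delete $S_j\setminus S_i$, which contains no vertex of $T$. Replace the part of each path from its last vertex in $S_i$ to its first vertex outside $S_j$ by a single edge. On this edge, give each $f^{X'}$ the value recorded in the common signature. The net outflow of $f^{X'}$ at every remaining vertex is unchanged, so the cut condition of Lemma 5 still holds. We have found a smaller design immersed in $H$, a contradiction.

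Thus $L\le3^s$, and the tight cuts for $X$ contain at most $\lceil\Delta\rceil3^s$ edges in all. Summing over $X$ gives the bound. A basic design has no isolated vertex, so $\mathcal H(d)$ can be found by enumeration, using Lemma 5 to recognize designs.

□

## 5 A Matching Lower Bound

We construct demands for which a face of $P(G,d)$ encodes all labellings of the edges of an expander. The expander has about $\tau$ vertices. It can be so much larger than $\Delta$ because each unit of demand travels along about $\tau/\Delta$ edges.

For every prime $q>5$ with $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak (1988) construct a connected 6-regular graph $F$ on $\nu=q(q^2-1)$ or $\nu=q(q^2-1)/2$ vertices. Its girth is at least $\frac23\log_5\nu$, and its second largest eigenvalue is at most $2\sqrt5$. The eigenvalue bound implies

$$|\delta(S)|\ge\tfrac12(6-2\sqrt5)|S|\ge|S|/2\qquad\text{whenever }|S|\le\nu/2.\tag{6}$$

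Fix such a graph and an integer $L\ge8$ such that the girth exceeds $4L$.

**The reference flow.** By Petersen's theorem, $F$ is the edge-disjoint union of a 2-factor and a 4-regular graph $F_0$. Each cycle of the 2-factor has more than $4L$ edges. Cut it into edge-disjoint paths, called *segments*, each with between $L/2$ and $L-1$ edges. Call the ends of the segments *sources*. We define a flow in two stages.

1. In a segment with $l$ edges, each end sends $1/(l+1)$ along the segment to each of its $l+1$ vertices, including itself. Every vertex $v$ receives a total $a_v$ with $2/L\le a_v\le8/L\le1$.
2. Every vertex $v$ forwards the fraction $2/(La_v)$ of each amount it received. It spreads this evenly over the $4\cdot3^{L-1}$ paths of length $L$ in $F_0$ that start at $v$. The rest stays at $v$.

We call the resulting routes *reference paths*. They have the following properties.

(a) *Every edge of $F$ has load exactly 1.* The $j$th edge of a segment carries $(l+1-j)/(l+1)$ in one direction and $j/(l+1)$ in the other. An edge of $F_0$ lies on $2L\cdot3^{L-1}$ directed paths of length $L$, and each carries $(2/L)/(4\cdot3^{L-1})$.

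(b) *Each source emits 2 units, and $a_v$ units end at $v$.* Indeed, stage 2 removes $2/L$ from each vertex and delivers $2/L$ to it. There are at most $2\nu/L$ sources, so the total flow $\Delta_0$ is at most $4\nu/L$.

(c) *Each reference path is the unique shortest path between its ends.* It never backtracks and has fewer than $2L$ edges, while the girth exceeds $4L$.

(d) *If $e\ne e'$ are edges at $v$ and $e'\in E(F_0)$, some reference path uses $e$ and then $e'$.* If $e\in E(F_0)$, this happens within stage 2. Otherwise $v$ receives flow over $e$ in stage 1 and forwards part of it over $e'$.

Colour the sources greedily with at most $6^{5L}$ colours, so that sources of the same colour are more than $4L$ apart. If a reference path runs from $u$ to $v$, then $u$ is the unique source of its colour nearest to $v$.

**The instance.** Let $b$ be a positive integer and $\Sigma=\{0,1\}^b$. For each vertex $v$ of $F$, the graph $G$ has a set $N_v$ of nodes $(v,\alpha)$, one for each map $\alpha:\delta(v)\to\Sigma$. It also has a destination $t_v$ for each $v$ and an origin for each colour used. There are three kinds of arcs.

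- *Inner arcs* join $(u,\alpha)$ to $(v,\alpha')$ when $uv\in E(F)$ and $\alpha(uv)=\alpha'(uv)$.
- *Destination arcs* join $t_v$ to every node of $N_v$.
- *Origin arcs* join each origin to every node of $N_u$, for each source $u$ of its colour.

Each reference path, say from $u$ to $v$, gives a commodity from the origin for the colour of $u$ to $t_v$. Its demand is the flow on the path. This list $d$ does not depend on $b$, and $n\le\nu(2^{6b}+2)$.

A labelling $\xi:E(F)\to\Sigma$ selects the node $(v,\xi|_{\delta(v)})$ in each $N_v$. Let $y^\xi$ put one batch on each inner arc between selected nodes, one on each destination arc at a selected node, and two on each origin arc at a selected node. By (a) and (b), $y^\xi$ is feasible.

**Lemma 6** *The convex hull of the vectors $y^\xi$ is a face of $P(G,d)$.*

**Proof**

Every feasible vector has at least one batch at each $t_v$, and at least $\Delta_0$ batches on origin arcs. Let $P_1$ be the face on which all these inequalities are tight. Consider a feasible vector in $P_1$ and a routing on simple paths. No path passes through a destination, since only one arc is available there. No path uses a second origin arc, since the first arcs of the paths exhaust their capacity.

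The inner arcs of each path therefore project to a walk in $F$ from a source of the correct colour to the correct end vertex. By (c) and the colouring, this walk is either the reference path of the commodity or strictly longer. By (a), at least $|E(F)|=3\nu$ batches lie on inner arcs. Let $P_2$ be the face of $P_1$ on which there are exactly $3\nu$. It contains every $y^\xi$.

For a feasible vector in $P_2$, all used paths project to their reference paths. The arcs above each edge of $F$ then carry one unit in total, so exactly one of them has a batch. By (d), the six arcs chosen above the edges at $v$ meet in one node of $N_v$. These nodes define a labelling $\xi$.

Some reference path of positive length ends at $v$, so the batch at $t_v$ is on the arc to the selected node. All flow that starts at a source $u$ must now enter $N_u$ at the selected node. By (b), this accounts for all batches on origin arcs. The vector is therefore $y^\xi$. Since a face of $P(G,d)$ is the convex hull of the feasible vectors in it, the lemma follows.

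□

To bound the size of formulations for this face we use parity constraints on $F$, as Göös, Jain and Watson (2018) did for independent set polytopes. For a function $h:\{-1,1\}^M\to\mathbb R_+$, let $\deg h$ be its degree as a multilinear polynomial. Let $\deg_+h$ be the least $t$ such that $h$ is a sum of nonnegative functions, each depending on at most $t$ coordinates. We need two published results.

*Factorization* (Yannakakis (1991)). Suppose a polytope has an extended formulation with $R$ inequalities. Take any points of the polytope and any affine functions that are nonnegative on it. Then the matrix of values has nonnegative rank at most $R+1$.

*Lifting* (Kothari, Meka and Raghavendra (2017), Theorem 1.7). There are constants $c_1,c_2>0$, and for each $b$ a function $\gamma:\Sigma\times\Sigma\to\{-1,1\}$, with the following property. If $h:\{-1,1\}^M\to\mathbb R_+$ has mean 1 and $b\ge c_2\log M$, then the matrix with entries $h(\gamma(\xi_1,\zeta_1),\dots,\gamma(\xi_M,\zeta_M))$, for $\xi,\zeta\in\Sigma^M$, has nonnegative rank at least

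$$2^{\,c_1b\,(\deg_+(h+1/M)-8\deg h)}.$$

Let $M=3\nu$, and index the coordinates by $E(F)$. Put $\epsilon_v=-1$ at one vertex and $\epsilon_v=1$ at all others. Say that $z\in\{-1,1\}^M$ *violates* $v$ if $\prod_{e\in\delta(v)}z_e\ne\epsilon_v$. Multiplying over all $v$ shows that the number $\mathrm{viol}(z)$ of violated vertices is odd. Hence

$$h(z)=\frac{\mathrm{viol}(z)-1}{\nu/2-1}$$

is nonnegative. It has mean 1 and degree 6. The following bound is a standard one for parity constraints (compare Grigoriev (2001)).

**Lemma 7** $\deg_+(h+1/M)\ge\nu/4$.

**Proof**

Call $J\subseteq E(F)$ *small* if $|J|<\nu/4$. If $J$ is small, $F-J$ has a component with more than $\nu/2$ vertices. Otherwise, summing (6) over the components would give $2|J|\ge\nu/2$.

Let $Z_v$ be the set of vectors that violate $v$ and no other vertex. Changing signs along a path from $v$ to $v'$ is a bijection from $Z_v$ to $Z_{v'}$. One of these sets contains the all-ones vector, so none is empty.

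For a function that depends only on the coordinates in a small set $J$, let $E_J$ denote its average over $Z_v$, where $v$ is in the large component of $F-J$. The choice of $v$ does not matter, because the path from $v$ to $v'$ can avoid $J$. If $J'\subseteq J$, the large component of $F-J$ lies in that of $F-J'$. So $E_J$ and $E_{J'}$ agree on functions of the coordinates in $J'$.

Define a linear functional $\tilde E$ on multilinear polynomials by giving the monomial $\prod_{e\in J}z_e$ its $E_J$ value if $J$ is small, and the value 0 otherwise. Then $\tilde E$ agrees with $E_J$ on all functions of a small set $J$. In particular, $\tilde E1=1$, and $\tilde E$ is nonnegative on nonnegative functions of a small set.

The set $\delta(v)$ is small, and $v$ is isolated in $F-\delta(v)$. Hence $\tilde E$ vanishes on the indicator that $v$ is violated. It follows that

$$\tilde E(h+1/M)=-\frac1{\nu/2-1}+\frac1{3\nu}<0 .$$

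So $h+1/M$ is not a sum of nonnegative functions of small sets.

□

**Theorem 4** *There are absolute constants $c,c_0>0$ with the following property. For all $\kappa,\Delta\ge c_0$ there is a list $d$ of rational demands, with at most $\kappa$ origins and total demand at most $\Delta$, such that on arbitrarily large graphs $G$ every extended formulation of $P(G,d)$ has at least $n^{c\tau}$ inequalities. Here $\tau=\Delta\log_2(1+\min\{\kappa,\Delta\})$.*

**Proof**

Let $L=\lfloor\frac1{10}\log_6\min\{\kappa,\Delta\}\rfloor$. If $c_0$ is large, then $L\ge8$. Choose $F$ with $\nu\le\Delta L/4$ and $\nu$ as large as possible. Consecutive primes congruent to 1 modulo 4 have bounded ratio, so $\nu=\Omega(\Delta L)=\Omega(\tau)$. For large $c_0$, the girth is at least $\frac23\log_5\nu>\frac25\log_6\Delta\ge4L$. The construction therefore applies. It has at most $6^{5L}\le\kappa$ origins and total demand at most $4\nu/L\le\Delta$.

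Suppose $P(G,d)$ has an extended formulation with $R$ inequalities. Adding equations gives one for the face in Lemma 6. For $\zeta\in\Sigma^M$, call a node $(v,\alpha)$ *bad* if $\prod_{e\in\delta(v)}\gamma(\alpha(e),\zeta_e)\ne\epsilon_v$, and define

$$A_\zeta(y)=\frac1{\nu/2-1}\Bigl(\sum_{(v,\alpha)\text{ bad}}y_{t_v,(v,\alpha)}-1\Bigr).$$

Then $A_\zeta(y^\xi)=h\bigl((\gamma(\xi_e,\zeta_e))_e\bigr)\ge0$, so the affine function $A_\zeta$ is nonnegative on the face. For $b\ge c_2\log M$, factorization, lifting and Lemma 7 give

$$R+1\ge2^{\,c_1b(\nu/4-48)} .$$

For all large $b$ we have $n\le2^{7b}$. Hence $R\ge n^{\Omega(\nu)}=n^{\Omega(\tau)}$.

□

The list $d$ stays fixed while $n$ grows, so no choice of $g(d)$ allows an exponent of smaller order in Theorem 2. By the size bound in the proof of that theorem, some basic design for these demands has treewidth $\Omega(\tau)$. Thus Theorem 1 is also tight in this range.

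## 6 Conclusions

For two uncapacitated commodities, the convex hull is small because one shared path is enough. With batch capacities, the corresponding fact is that minimal solutions have treewidth $O(\tau)$. For fixed demands with $\Delta\ge1$, this gives an exact formulation of size $g(d)\,n^{O(\tau)}$. When $\kappa$ and $\Delta$ exceed an absolute constant, the best worst-case exponent is $\Theta(\Delta\log\min\{\kappa,\Delta\})$.

Two limits of these results remain. With three or more origins and $\Delta>1$, we give no general computable bound on $g(d)$. Our lower bound also uses many destinations, so it does not determine the best exponent when the number of commodities is held fixed.

## 7 References

Balas, E. (1998) "Disjunctive Programming: Properties of the Convex Hull of Feasible Points", *Discrete Applied Mathematics* 89, 3-44.

Calinescu, G., H. Karloff and Y. Rabani (2005) "Approximation Algorithms for the 0-Extension Problem", *SIAM Journal on Computing* 34, 358-372.

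Campbell, R., M. Distel, J.P. Gollin, D.J. Harvey, K. Hendrey, R. Hickingbotham, B. Mohar and D.R. Wood (2022) "Graphs of Linear Growth have Bounded Treewidth", arXiv:2210.13720.

Chopra, S., I. Gilboa and S.T. Sastry (1998) "Source Sink Flows with Capacity Installation in Batches", *Discrete Applied Mathematics* 85, 165-192.

Dreyfus, S.E. and R.A. Wagner (1971) "The Steiner Problem in Graphs", *Networks* 1, 195-207.

Feldmann, A.E. and D. Marx (2016) "The Complexity Landscape of Fixed-Parameter Directed Steiner Network Problems", *Proceedings of ICALP*.

Feldmann, A.E., A. Mukherjee and E.J. van Leeuwen (2022) "The Parameterized Complexity of the Survivable Network Design Problem", *Proceedings of SOSA*; arXiv:2111.02295.

Feldmann, A.E. and A. Rai (2021) "On Extended Formulations for Parameterized Steiner Trees", *Proceedings of IPEC*.

Giannopoulou, A.C., M. Pilipczuk, J.-F. Raymond, D.M. Thilikos and M. Wrochna (2016) "Linear Kernels for Edge Deletion Problems to Immersion-Closed Graph Classes", arXiv:1609.07780.

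Giannopoulou, A.C., M. Pilipczuk, J.-F. Raymond, D.M. Thilikos and M. Wrochna (2019) "Cutwidth: Obstructions and Algorithmic Aspects", *Algorithmica* 81, 557-588.

Göös, M., R. Jain and T. Watson (2018) "Extension Complexity of Independent Set Polytopes", *SIAM Journal on Computing* 47, 241-269.

Grigoriev, D. (2001) "Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity", *Theoretical Computer Science* 259, 613-622.

Kolman, P. and M. Koutecký (2015) "Extended Formulation for CSP that is Compact for Instances of Bounded Treewidth", *Electronic Journal of Combinatorics* 22(4), P4.30.

Kothari, P.K., R. Meka and P. Raghavendra (2017) "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs", *Proceedings of STOC*; theorem numbering from arXiv:1610.02704.

Lubotzky, A., R. Phillips and P. Sarnak (1988) "Ramanujan Graphs", *Combinatorica* 8, 261-277.

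Magnanti, T.L., P. Mirchandani and R. Vachani (1993) "The Convex Hull of Two Core Capacitated Network Design Problems", *Mathematical Programming* 60, 233-250.

Martin, R.K., R.L. Rardin and B.A. Campbell (1990) "Polyhedral Characterization of Discrete Dynamic Programming", *Operations Research* 38, 127-138.

Robertson, N. and P.D. Seymour (2010) "Graph Minors XXIII. Nash-Williams' Immersion Conjecture", *Journal of Combinatorial Theory* B 100, 181-205.

Sakarovitch, M. (1973) "Two Commodity Network Flows and Linear Programming", *Mathematical Programming* 4, 1-20.

Sastry, T. (1997) "Two Commodity Network Design: The Convex Hull", Working Paper 1411, Indian Institute of Management, Ahmedabad.

Sastry, T. (2000) "A Characterization of the Two-Commodity Network Design Problem", *Networks* 36, 9-16.

Siebert, M., S. Ahmed and G. Nemhauser (2018) "A Linear Programming Based Approach to the Steiner Tree Problem with a Fixed Number of Terminals", arXiv:1812.02237.

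Yannakakis, M. (1991) "Expressing Combinatorial Optimization Problems by Linear Programs", *Journal of Computer and System Sciences* 43, 441-466.
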